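\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage[boxruled]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Order}{\mathcal{O}}
\newcommand{\Iup}{I_{\text{up}}}
\newcommand{\Idown}{I_{\text{down}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{The Limits of Planning Ahead in SMO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential minimal optimization (SMO) trains a support vector machine by
Newton steps on greedily selected pairs of variables. Planning-ahead SMO
raises the question whether better step sizes can accelerate this method,
as they accelerate gradient descent. We prove that in the worst case they
cannot, even if the planner knows the optimum, looks arbitrarily far
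ahead, and takes steps of any length and sign. On suitable datasets the
Newton step of LIBSVM is optimal up to a factor arbitrarily close to one.
The perceptron bound and the linear growth in $C$ cannot be beaten, even
if working sets covering a constant fraction of the data are stored and
reused at will. Greedy coordinate descent cannot be accelerated by step
sizes already on a quadratic in four variables.
\end{abstract}

\section{Introduction}

A support vector machine (SVM) classifier is obtained from examples
$x_1, \dots, x_\ell$ with labels $y_i \in \{\pm 1\}$ by solving the dual
program
\begin{align}
 \text{maximize} \quad & f(\alpha) = y^T \alpha - \tfrac12 \alpha^T K \alpha \label{eq:QP} \\
 \text{s.t.} \quad & \textstyle\sum_i \alpha_i = 0
 \quad\text{and}\quad 0 \leq y_i \alpha_i \leq C \text{ for all } i . \notag
\end{align}
Here $K$ is the kernel matrix and $C \in (0, \infty]$ is the
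regularization parameter. We write $f^*$ for the optimal value,
$R^2 = \max_i K_{ii}$ for the squared radius of the data, and $\varrho$
for the margin if the data are separable. For $C = \infty$ we have
$f^* = 1/(2\varrho^2)$.

The standard solver, SMO, is slow when $C$ is large and the margin is
small. Glasmachers~\cite{pa} showed that iterations can be saved by
choosing the step size with a view to the next iteration, even at the
price of a temporary loss in the objective. His algorithm plans one step
ahead. This leaves open what the idea can achieve at its best. For
gradient descent on a quadratic, well planned step sizes replace the
condition number by its square root~\cite{young}, so one may hope to
replace $C$ by $\sqrt{C}$.

We show that this is impossible. We give three families of datasets, each
of which is hard for all step size sequences at once.
\begin{itemize}
\item With the working set selection of LIBSVM, no step size rule beats
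the Newton step by more than a factor arbitrarily close to one. This holds
at every accuracy, and four examples suffice (Theorem~\ref{thm:newton}).
\item With first or second order selection, $\Omega(R^2/\varrho^2)$ and
$\Omega(\ell C)$ iterations are necessary to reach constant accuracy. This
remains true if $\Omega(\ell)$ working sets are stored and can be
re-optimized at no cost (Theorem~\ref{thm:perceptron}).
\item Even if the pair of maximum gain is selected, the number of
iterations is linear in the condition number. The same holds for
Gauss--Southwell coordinate descent without constraints
(Theorem~\ref{thm:octagon}).
\end{itemize}

\section{State of the Art Working Set Selection}

For a feasible point $\alpha$ let $G = y - K\alpha$ be the gradient. Let
$\Iup$ and $\Idown$ be the sets of indices whose variables can be
increased and decreased, respectively, without leaving the box. We put
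\[
 G_{\max} = \max_{i \in \Iup} G_i , \qquad
 G_{\min} = \min_{j \in \Idown} G_j , \qquad
 \psi = G_{\max} - G_{\min} .
\]
The point is optimal if and only if $\psi \leq 0$, and solvers stop when
$\psi$ falls below a tolerance such as $10^{-3}$.

A working set $B = (i,j) \in \Iup \times \Idown$ is a \emph{violating
pair} if $G_i > G_j$. It defines the direction $v_B = e_i - e_j$ with
curvature $Q_B = v_B^T K v_B$. The SMO algorithm~\cite{platt} moves along
$v_B$ by the Newton step $(G_i - G_j)/Q_B$, clipped to the box. We call
this update \emph{plain SMO}. Its increase in $f$ is the exact gain $g_B$.
The Newton gain
\[
 \tilde g_B = \frac{(G_i - G_j)^2}{2 Q_B}
\]
satisfies $g_B \leq \tilde g_B$, with equality if the Newton step is
feasible.

We consider the following policies for selecting a violating pair.
\begin{itemize}
\item[(P1)] The first order policy~\cite{keerthi} takes $G_i = G_{\max}$
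and $G_j = G_{\min}$. Ties go to the largest index.
\item[(P2)] The second order policy of LIBSVM~\cite{fan} takes
$G_i = G_{\max}$ and then the $j$ which maximizes $\tilde g_{(i,j)}$.
\item[(P3)] The same with $g$ in place of $\tilde g$, as used in one
branch of planning-ahead SMO~\cite{pa}.
\item[(P4)] The maximum gain policy maximizes $g_B$, or $\tilde g_B$, over
all violating pairs. It is the ideal which the policies
of~\cite{fan,hmg} approximate.
\end{itemize}
For $\sigma \in (0,1]$ we also consider the relaxed policy (P2$_\sigma$).
It accepts any $i \in \Iup$ with
$G_i \geq G_{\max} - (1-\sigma)\psi/2$ and chooses $j$ as in (P2). Except
in (P1), ties may be resolved arbitrarily.

\section{Known Behavior of the SMO Algorithm}

We start with upper bounds. Chen et al.~\cite{chen} prove an asymptotic
linear rate for non-degenerate problems. List and Simon~\cite{list} give
polynomial bounds in $\ell$, $C$, and the inverse accuracy for specially
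designed policies. For greedy updates of one or two coordinates, Nutini et
al.~\cite{nutini}, Karimireddy et al.~\cite{karimireddy}, and Ramesh et
al.~\cite{ramesh} obtain iteration bounds which are linear in a condition
number. The quantity $R^2/\varrho^2$ goes back to Novikoff's analysis of
the perceptron~\cite{novikoff}.

The closest lower bounds we know of are of two kinds. Those of the first
kind fix the step size rule. Kao et al.~\cite{kao} show that decomposition
with exact steps can need a number of iterations proportional to $C$, and
Goffin~\cite{goffin} shows that the relaxation method for linear
inequalities is not polynomial. Such examples follow one oscillating
trajectory, and oscillation is just what planning ahead is meant to
remove. Bounds of the second kind count the non-zero variables of an
approximate solution, as in G\"artner and Jaggi~\cite{gaertner}. They hold
for all step sizes, but they cannot exceed~$\ell$.

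For gradient descent the power of step sizes is well understood.
Young~\cite{young} obtained full acceleration on quadratics, and
Altschuler and Parrilo~\cite{silver} obtained partial acceleration on all
smooth strongly convex functions. Liu and Ye~\cite{liu} and Jeong and
Hong~\cite{jeong} recently proved corresponding lower bounds. These
concern predetermined schedules, so the hard function may depend on the
schedule. In our results the dataset is fixed first, and the step sizes
may depend on it in any way.

A different line of work adds momentum or conjugate directions to greedy
methods~\cite{lu,csmo}. These algorithms move along directions with many
non-zero entries and are not the subject of this paper.

\section{Planning Ahead without Restrictions}

Algorithm~\ref{algo:general} keeps the working set selection of SMO and
leaves everything else to a planner. The planner stores up to $N$ of the
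working sets it has been given and uses them as it likes.

\begin{algorithm}[h]
 \KwIn{feasible point $\alpha^{(0)}$, store size $N \geq 1$}
 set $S^{(0)} \leftarrow \emptyset$

 \For{$t = 1, 2, \dots$, as long as $\alpha^{(t-1)}$ is not optimal}
 {
  \lnl{step:select} obtain $B^{(t)}$ from the selection policy at $\alpha^{(t-1)}$

  \lnl{step:store} choose $S^{(t)} \subset S^{(t-1)} \cup \{B^{(t)}\}$ with $|S^{(t)}| \leq N$

  \lnl{step:move} choose any feasible $\alpha^{(t)} \in \alpha^{(t-1)} + \operatorname{span}\{v_B \,|\, B \in S^{(t)}\}$
 }
 \caption{SMO with Unrestricted Planning}
 \label{algo:general}
\end{algorithm}

A \emph{run} is any sequence of iterates which this scheme permits. Unless
stated otherwise it starts at $\alpha^{(0)} = 0$. The choices in
steps~\ref{step:store} and~\ref{step:move} may use the whole kernel
matrix, the optimum, and unlimited computation. If a statement names
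several policies, a run may switch between them.

The case $N = 1$ covers every step size rule. Planning-ahead SMO uses
(P2) and (P3) and may fall back on the working set it used two iterations
earlier, so it is covered by $N = 3$. Its variant with multiple
planning-ahead is covered by a larger $N$. An iteration which selects a
stored pair can be merged into its predecessor. Hence our lower bounds
remain valid if we count only the iterations which fetch a pair from
outside the store.

This planner is very strong. If the working sets were
$(1,2), (2,3), \dots$ and the box played no role, it would reach the
optimum in $\ell - 1$ steps. A lower bound must therefore come from the
reaction of the policy. A long step creates a large violation, and a
greedy policy responds by offering the pair which undoes that step. We
construct datasets on which the planner cannot get around this response.

\section{Twin Datasets}

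Our datasets are derived from the SVM without offset~\cite{steinwart},
\begin{align} \label{eq:reduced}
 \text{maximize} \quad F(\beta) = \one^T \beta - \tfrac12 \beta^T A \beta
 \qquad \text{s.t.} \quad \beta \in [0, C]^m ,
\end{align}
where $A$ is the Gram matrix of non-zero vectors $a_1, \dots, a_m$. Its
gradient is $r = \one - A\beta$ and its optimal value is $F^*$. The
\emph{violation} of variable $k$ is $|r_k|$ if $\beta_k$ can move in the
direction of $r_k$, and zero otherwise. Let $\nu^+$ and $\nu^-$ be the
largest violations among the variables with $r_k > 0$ and $r_k < 0$,
respectively, or zero if there are none. Then $\beta$ is optimal if and
only if $\nu = \max\{\nu^+, \nu^-\}$ vanishes.

\begin{definition}
Let $\theta \in (0, \frac12]$ and $H > 0$. The twin dataset of
$a_1, \dots, a_m$ consists of the $\ell = 2m$ examples
\[
 x_{k+} = \sqrt2 \, \big(\theta a_k, \; H e_k\big) , \qquad
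 x_{k-} = \sqrt2 \, \big(-(1-\theta) a_k, \; H e_k\big)
\]
with labels $y_{k\pm} = \pm 1$, ordered as $1+, 1-, 2+, 2-, \dots$, and
with the linear kernel. We call $k+$ and $k-$ twins. A point of the form
$\alpha_{k\pm} = \pm\beta_k$ is called symmetric.
\end{definition}

At a symmetric point we have
$\sum_i \alpha_i x_i = \sqrt2 \, (\sum_k \beta_k a_k, 0)$, and therefore
\begin{align} \label{eq:twin}
 f = 2F , \qquad G_{k+} = G_0 + 2\theta r_k , \qquad
 G_{k-} = G_0 - 2(1-\theta) r_k
\end{align}
with $G_0 = 1 - 2\theta$. Both $k+ \in \Iup$ and $k- \in \Idown$ are
equivalent to $\beta_k < C$. Both $k- \in \Iup$ and $k+ \in \Idown$ are
equivalent to $\beta_k > 0$. In particular $\nu = 0$ implies
$\psi \leq 0$, so $f^* = 2F^*$.

\begin{lemma} \label{lem:twin}
Consider a symmetric point with $\nu > 0$.
\begin{itemize}
\item[(a)] The twins of a variable $k$ with positive violation form a
violating pair with Newton gain $r_k^2 / \|a_k\|^2$. A violating pair
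which does not consist of twins has Newton gain at most $2\nu^2/H^2$.
\item[(b)] An index of $\Iup$ attaining $G_{\max}$ is either some $k+$
with $r_k = \nu^+$ and $\theta\nu^+ \geq (1-\theta)\nu^-$, or some $k-$
with $r_k = -\nu^-$ and $(1-\theta)\nu^- \geq \theta\nu^+$. In both cases
$|r_k| \geq \theta\nu$.
\item[(c)] Let $\theta = \frac12$ and $H \geq 2\max_k\|a_k\|/\sigma$. Then
$\psi = 2\nu$. Policies (P1), (P2), and (P3) return the twins of a
variable with violation $\nu$, and (P2$_\sigma$) returns the twins of a
variable with violation at least $\sigma\nu$.
\end{itemize}
\end{lemma}
\begin{proof}
Twins have gradient difference $2|r_k|$ and curvature $2\|a_k\|^2$.
By~\eqref{eq:twin} we have $G_i \leq G_0 + 2\nu$ on $\Iup$ and
$G_j \geq G_0 - 2\nu$ on $\Idown$. All other pairs have curvature at least
$4H^2$, which proves~(a). Part~(b) follows from
$G_{\max} = G_0 + 2\max\{\theta\nu^+, (1-\theta)\nu^-\}$ and
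$\theta \leq \frac12$.

For $\theta = \frac12$ we have $G_{k\pm} = \pm r_k$. Passing to the twin
negates the gradient and exchanges $\Iup$ with $\Idown$. Hence
$G_{\max} = \nu = -G_{\min}$, and (P1) returns twins. In (P2$_\sigma$),
which includes (P2), the first index has $G_i \geq \sigma\nu$. Its twin
yields a Newton gain of at least $4\nu^2/H^2$ and is chosen by~(a). In
(P3) the twin of $i$ has the smallest gradient in $\Idown$, has as much
room in the box as $i$, and gives a strictly smaller curvature than any
other partner. So it has strictly the largest exact gain.
\end{proof}

As long as the policy returns twins, a run which starts at a symmetric
point stays symmetric. We can then view it as a run on
problem~\eqref{eq:reduced} in which one variable is selected per
iteration, $N$ variables are stored, and only stored variables change.

\section{Complexity of the Method}

The first two constructions use vectors $s_1, \dots, s_n$ with Gram matrix
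\begin{align} \label{eq:simplex}
 A_\lambda = I - \frac{1-\lambda}{n} \, \one\one^T , \qquad 0 < \lambda < 1 .
\end{align}
They form a regular simplex which passes close to the origin. We have
$\|s_k\| \leq 1$, $A_\lambda \one = \lambda\one$, and
$A_\lambda \succeq \lambda I$. Permutation invariant matrices are a
familiar source of hard instances for coordinate descent, see Sun and
Ye~\cite{sun}. A bar denotes the mean of the entries of a vector.

\subsection{Optimality of the Newton Step}

Fix $n > N$, $\eta \in (0, \frac12)$, and $\lambda \leq \frac14$, and put
$\lambda' = \lambda/(1-\eta)$. We use the twin dataset of
$s_1, \dots, s_n$ with
\[
 \theta = \eta/n , \qquad H = 2/\theta , \qquad C \geq 1/\lambda .
\]
The optimum is $\beta^* = \one/\lambda$, and $F^* = n/(2\lambda)$. In
terms of the \emph{deficits} $d_k = 1/\lambda - \beta_k$ we have
\[
 r_k = d_k - (1-\lambda)\bar d , \qquad \bar r = \lambda \bar d , \qquad
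 F^* - F = \tfrac12 d^T A_\lambda d .
\]
The Newton step on variable $j$ sets
\begin{align} \label{eq:newton}
 d_j \leftarrow \Big( \frac{n}{1-\lambda} - 1 \Big)^{-1} \sum_{k \neq j} d_k .
\end{align}
Because $\theta$ is small, the policy attends to a variable which has run
ahead before it attends to one which lags behind.

\begin{lemma} \label{lem:updown}
At a symmetric point which is not optimal, (P2) and (P3) return the twins
of a variable $j$ whose Newton step is feasible. Moreover, one of the
following holds:
\begin{itemize}
\item[] (down) \quad $r_j < 0$ and $d_j = \min_k d_k$,
\item[] (up) \quad $r_j > 0$, $d_j = \max_k d_k$, and
$\min_k d_k \geq (1-\lambda') \bar d \geq 0$.
\end{itemize}
\end{lemma}
\begin{proof}
If $\beta_k = 0$ then $r_k = 1 + (1-\lambda)\bar\beta > 0$. Hence
$r_k \geq -\nu^-$ for all $k$. We apply Lemma~\ref{lem:twin}(b).

If the first index is $j-$, then $r_j$ is negative and minimal, which is
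case (down). The step~\eqref{eq:newton} increases $d_j$ to at most
$1/\lambda$, so it is feasible.

If the first index is $j+$, then $d_j$ is maximal among the variables with
$\beta_k < C$, and hence among all variables. We obtain
\[
 (1-\theta)\nu^- \leq \theta r_j \leq \theta \big( n\lambda\bar d + (n-1)\nu^- \big) ,
\]
that is, $(1-\eta)\nu^- \leq \eta\lambda\bar d$. Thus $\bar d \geq 0$ and
$\min_k d_k \geq (1-\lambda)\bar d - \nu^- \geq (1-\lambda')\bar d$, which
is case (up). The step~\eqref{eq:newton} decreases $d_j$ to a non-negative
value, so it is feasible.

In both cases the twins have exact gain and Newton gain at least
$\theta^2\nu^2 = 4\nu^2/H^2$. By Lemma~\ref{lem:twin}(a) they are chosen.
\end{proof}

For $x \in (0,1)$ let $q(N, x)$ be the unique solution $q \in (0,1)$ of
\begin{align} \label{eq:rate}
 \sum_{i=1}^{n-N} q^{-i} = \frac{n}{1-x} - N .
\end{align}

\begin{lemma} \label{lem:rates}
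Let $q = q(N, \lambda')$ and $q_0 = q(1, \lambda)$. Every run with (P2) or
(P3) satisfies $f^* - f(\alpha^{(t)}) \geq f^* q^{2t}/(1 + \lambda n)$.
Plain SMO satisfies $f^* - f(\alpha^{(t)}) \leq f^* q_0^{2(t+1-n)}$.
\end{lemma}
\begin{proof}
We pad the store with arbitrary variables and discard a variable only when
we have to. Then it always holds exactly $N$ variables, and in each
iteration it either stays the same or exchanges one variable $e$ for the
selected variable $j$. Let $s = n - N$, and let
$z_1 \leq \dots \leq z_s$ be the deficits outside the store. We show that
after $t$ iterations
\begin{align} \label{eq:invariant}
 \lambda z_i \geq q^{t+s-i} \qquad (1 \leq i \leq s) .
\end{align}
This is true for $t = 0$, where $\lambda z_i = 1$. The list changes only
in an exchange, when $d_j$ is replaced with $d_e$. Both values are taken
at the point where $j$ is selected.

In case (down) we have $d_e \geq d_j$, so no $z_i$ decreases. In case (up)
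the entry $z_s$ is removed. With $d_{\min} = \min_k d_k$, the new sorted
list is entrywise at least $(d_{\min}, z_1, \dots, z_{s-1})$.
Lemma~\ref{lem:updown} gives
\[
 \frac{n}{1-\lambda'} \, d_{\min} \geq n\bar d \geq N d_{\min} + \sum_{i=1}^s z_i .
\]
By~\eqref{eq:rate} and~\eqref{eq:invariant} this implies
$\lambda d_{\min} \geq q^{t+s}$, which proves~\eqref{eq:invariant} for
$t+1$. Now the Cauchy--Schwarz inequality yields
\[
 d^T A_\lambda d = \sum_k (d_k - \bar d)^2 + \lambda n \bar d^2
 \geq (z_s - \bar d)^2 + \lambda n \bar d^2
 \geq \frac{\lambda n z_s^2}{1 + \lambda n} ,
\]
and the lower bound follows from $\lambda z_s \geq q^t$.

Plain SMO preserves $r \geq 0$ and $d \geq 0$. Indeed, under these
conditions we are in case (up), and the Newton step sets $r_j = 0$ and
increases all other $r_k$. The largest deficit is replaced according
to~\eqref{eq:newton} and becomes the smallest. By induction
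and~\eqref{eq:rate}, the $i$-th smallest deficit after $t$ iterations is
at most $q_0^{t+1-i}/\lambda$. Finally,
$d^T A_\lambda d = d^T r \leq \lambda n (\max_k d_k)^2$.
\end{proof}

Let $T(\varepsilon)$ be the first iteration of a run with
$f^* - f(\alpha^{(t)}) \leq \varepsilon f^*$.

\begin{theorem} \label{thm:newton}
Fix $n > N \geq 1$ and $\eta \in (0, \frac12)$. For all sufficiently small
$\lambda$ there is a separable dataset with $2n$ examples, with
$1/\varrho^2 = 2n/\lambda$ and with $R$ bounded independently of
$\lambda$, such that the following holds for all $C \geq 1/\lambda$ and
$\varepsilon \leq \frac12$. Every run of Algorithm~\ref{algo:general} with
(P2) or (P3) has
\[
 T(\varepsilon) \geq (1 - 2\eta) \, \frac{(n-N)(n-N+1)}{4n\lambda} \, \ln\frac1\varepsilon ,
\]
while plain SMO has
\[
 T(\varepsilon) \leq (1 + \eta) \, \frac{n-1}{4\lambda} \, \ln\frac1\varepsilon .
\]
\end{theorem}
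\begin{proof}
Equation~\eqref{eq:rate} reads $\sum_i (q^{-i} - 1) = nx/(1-x)$. For
$x \to 0$ it gives
\[
 -\ln q(N, x) = (1 + o(1)) \, \frac{2nx}{(n-N)(n-N+1)} .
\]
By Lemma~\ref{lem:rates}, every run has
$T(\varepsilon) \geq (\ln(1/\varepsilon) - \lambda n)/(-2\ln q)$, and
plain SMO has $T(\varepsilon) \leq \ln(1/\varepsilon)/(-2\ln q_0) + n$.
Since $\ln(1/\varepsilon) \geq \ln 2$, both claims follow for small
$\lambda$, uniformly in $\varepsilon$.
\end{proof}

For $N = 1$ the two bounds agree up to the factors involving $\eta$. The
best possible plan is then essentially no faster than not planning at all.
Storing half of all twin pairs gains a factor of at most about four. For
rational $\eta$ and $\lambda = 2^{-b}$ the kernel matrix has $\Order(b)$
bits, so the number of iterations is exponential in the input length.

\subsection{The Perceptron Bound}

The last construction depends on the second order choice of the partner,
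and its radius grows with $N$. We now remove both restrictions, and we
also allow the planner to influence the selection. The asymmetry between
running ahead and lagging behind will come from examples which are not
support vectors.

Fix $\sigma \in (0,1]$, $N \geq 1$, $\lambda \leq \frac12$, and
$C \geq 1/\lambda$, and put
\[
 h = \lceil 1/\sigma \rceil , \qquad n = 256 h^2 N , \qquad
 M = 512 h^2 , \qquad \delta = 128 h^2 .
\]
We make no attempt to optimize these constants. Problem~\eqref{eq:reduced}
is built from the \emph{support vectors} $s_1, \dots, s_n$ with weights
$b_k$ and from the \emph{guards} $M s_k$, $k > N$, with weights $u_k$. The
indices $k \leq N$ are \emph{unguarded}, and for them we set $u_k = 0$.
With
\[
 p_k = b_k + M u_k , \qquad \tau = 1 + (1-\lambda)\bar p ,
\]
the partial derivatives of $F$ are
\[
 \frac{\partial F}{\partial b_k} = r_k = \tau - p_k , \qquad
 \frac{\partial F}{\partial u_k} = M r_k - (M-1) ,
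\]
and $\bar r = 1 - \lambda\bar p$. In this subsection $r$ refers to the
weights $b$ only, while $\nu$ is the largest violation among all
variables. The point $b = \one/\lambda$, $u = 0$ is optimal, and
$F^* = n/(2\lambda)$.

The unguarded indices serve to keep the guards effective. They ensure
$\bar p \leq C + (1 - N/n)MC = (M-1)C$. So if a guard is at its upper
bound, then $r_k \leq 1 - C < 0$. Otherwise its partial derivative is at
most $\nu$. For every guarded index we conclude
\begin{align} \label{eq:guard}
 r_k \leq 1 + \frac{\nu}{M} , \qquad \text{and} \qquad
 r_k \geq 1 - \frac{1+\nu}{M} \quad \text{if } u_k > 0 .
\end{align}

We call a variable \emph{eligible} if its violation is positive and at
least $\nu/h$. The next lemma is the core of the argument. It says that a
weight which lags behind a small leading group is eligible only if no
weight is far ahead.

\begin{lemma} \label{lem:front}
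Let $\frac{1}{4\lambda} \leq z \leq \frac{1}{2\lambda}$. Suppose that the
number of indices with $b_k > z$ lies between $4hN$ and $8hN$, and that
some weight $b_j \leq z$ with guarded index $j$ is eligible. Then
$b_k \leq z + \delta$ for all $k$.
\end{lemma}
\begin{proof}
Let $V = |r_j|$, so that $\nu \leq hV$. We use repeatedly that $b_k > 0$
implies $r_k \geq -\nu$, and hence $b_k \leq \tau + \nu$.

\emph{Case $r_j < 0$.} We have $u_j = 0$, since otherwise the guard would
have violation $MV + M - 1 > hV$. Hence $\tau = b_j - V \leq z - V$. This
gives $\bar p < z/(1-\lambda) \leq 1/\lambda$, that is, $\bar r > 0$.

Every index with $b_k > z$ has $r_k < -V$. Every guarded index has
$r_k \leq 1 + hV/M$ by~\eqref{eq:guard}. Every unguarded index has
$r_k \leq hV$, because $b_k = C$ would imply $r_k = \tau - C < 0$. Using
$n/M = N/2$ we obtain
\[
 0 < \sum_k r_k \leq -4hNV + n\Big(1 + \frac{hV}{M}\Big) + hNV
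 = n - \tfrac52 hNV .
\]
Thus $\nu \leq hV < 2n/(5N) < \delta$, and all weights are at most
$z + \delta$.

\emph{Case $r_j > 0$.} From~\eqref{eq:guard} we get $V \leq 1 + hV/M$, so
$V \leq 2$ and $\nu \leq 2h$. Assume that some weight exceeds
$z + \delta$. Then $\tau > z + \delta - \nu > z + 1$. It follows that
$\bar p > z$ and $\bar r < \frac34$.

Consider an index with $b_k \leq z$. If $u_k$ were zero, then $b_k$ would
have violation $\tau - b_k > \delta - \nu > \nu$. So $u_k > 0$, and
\eqref{eq:guard} gives $r_k \geq 1 - 3h/M > 0.99$. The remaining indices
make up a fraction of at most $8hN/n = 1/(32h)$, and they have
$r_k \geq -2h$. Therefore
\[
 \bar r \geq 0.99 \cdot \tfrac{31}{32} - \tfrac{1}{16} > \tfrac34 ,
\]
which is a contradiction.
\end{proof}

Next we check that the guards cannot stand in for the support vectors.

\begin{lemma} \label{lem:far}
If at most $8hN$ weights $b_k$ exceed $\frac{1}{2\lambda}$, then
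$F \leq \frac45 F^*$ and $\nu > \frac14$.
\end{lemma}
\begin{proof}
Put $d_k = 1/\lambda - p_k$. Expansion at the optimum gives
\[
 F^* - F = \tfrac12 d^T A_\lambda d + (M-1)\sum_k u_k
 \geq \sum_k \Big( \frac{\lambda}{2} d_k^2 + \frac{M}{2} u_k \Big) .
\]
We have $\frac{\lambda}{2} d_k^2 \geq \frac12 d_k - \frac{1}{8\lambda}$.
So each index with $b_k \leq \frac{1}{2\lambda}$ contributes at least
$\frac{1}{8\lambda}$. There are at least $\frac{31}{32} n$ such indices,
and $F^* - F \geq \frac{31}{128} F^* \geq \frac15 F^*$ follows.

Now assume $\nu \leq \frac14$ and pick an index with
$b_k \leq \frac{1}{2\lambda}$. Then $r_k \leq \frac14$, so $u_k = 0$
by~\eqref{eq:guard}, and $\tau \leq \frac{1}{2\lambda} + \frac14$. This
implies $\bar p \leq \frac{1}{2\lambda}$ and $\bar r \geq \frac12$. But it
also implies $\tau < C$. Hence every positive $r_i$ is a violation, and
$\bar r \leq \nu \leq \frac14$, a contradiction.
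\end{proof}

\begin{theorem} \label{thm:perceptron}
Let $\sigma \in (0,1]$ and $h = \lceil 1/\sigma \rceil$. For all
$N \geq 1$ and $\lambda \leq \frac12$ there is a separable dataset with
\[
 \ell \leq 1024 \, h^2 N , \qquad R \leq 1536 \, h^3 , \qquad
 1/\varrho^2 = 512 \, h^2 N/\lambda
\]
such that the following holds for all $C \geq 1/\lambda$. Every run of
Algorithm~\ref{algo:general} with store size $N$ and policies (P1), (P2),
(P3), or (P2$_\sigma$) satisfies
\[
 f(\alpha^{(t)}) \leq \tfrac45 f^* \quad\text{and}\quad
 \psi(\alpha^{(t)}) > \tfrac12
 \qquad \text{for all } t \leq \frac{N}{100 \, h \lambda} .
\]
Thus, with constants depending only on $\sigma$, it needs
$\Omega(R^2/\varrho^2)$ iterations, and $\Omega(\ell C)$ iterations if
$C = 1/\lambda$. The same bounds, with $F \leq \frac45 F^*$ and
$\nu > \frac14$, hold for the SVM without offset under every policy which
selects variables with violation at least $\sigma\nu$.
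\end{theorem}
\begin{proof}
We take the twin dataset of the support vectors and guards with
$\theta = \frac12$ and $H = 2hM$. Then $\ell \leq 4n$, $R \leq 3hM$, and
$1/\varrho^2 = 2f^* = 2n/\lambda$. By Lemma~\ref{lem:twin}(c) it suffices
to consider a run on problem~\eqref{eq:reduced} in which all selected
variables are eligible.

For a level $z > 0$ let $E_t(z)$ be the set of indices $k$ such that,
after iteration $t$, the index is unguarded, or $b_k$ is stored, or
$b_k > z$. Only stored variables change. Hence an index $j$ can enter this
set only in an iteration which selects $b_j$, and $|E_t(z)|$ grows by at
most one per iteration.

Let $\frac{1}{4\lambda} \leq z \leq \frac{1}{2\lambda}$ and suppose
$|E_t(z)| \leq 2N$. Let $t' > t$ be the first time with
$|E_{t'}(z)| = 8hN$, or $t' = \infty$ if there is none. We call the times
$t, \dots, t'-1$ the phase of level $z$. It has length at least $6hN$, and
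Lemma~\ref{lem:far} applies throughout.

If $t'$ is finite, then iteration $t'$ selects a weight $b_j$ with
$j \notin E_{t'-1}(z)$. So $j$ is guarded and $b_j \leq z$. At this moment
the number of weights above $z$ is less than $8hN$ and at least
$8hN - 1 - 2N \geq 4hN$. By Lemma~\ref{lem:front} no weight exceeds
$z + \delta$. After the iteration only stored weights can do so. Hence
$|E_{t'}(z + \delta)| \leq 2N$, and the phase of level $z + \delta$ can
begin.

The first phase begins at $t = 0$ with $z = \frac{1}{4\lambda}$. There are
more than $1/(4\lambda\delta)$ levels up to $\frac{1}{2\lambda}$. Together
their phases last longer than
$6hN/(4\lambda\delta) > N/(100 h \lambda)$ iterations.
\end{proof}

The bound has the right order. This follows from a known way of counting
clipped steps, see for example~\cite{karimireddy}.

\begin{lemma} \label{lem:upper}
Consider any problem~\eqref{eq:reduced} with $\|a_k\| \leq R$ and
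$F^* < \infty$. Starting from zero, clipped Newton steps on a variable of
largest violation reach $\nu \leq \varepsilon$ within
$4R^2F^*/\varepsilon^2 + 2m/\varepsilon$ iterations.
\end{lemma}
\begin{proof}
While $\nu > \varepsilon$, an unclipped step gains at least
$\varepsilon^2/(2R^2)$. A clipped step from one bound to the other gains
at least $C\varepsilon/2$, and $F^* \leq mC$. Every other clipped step
moves a variable from the interior to a bound. We charge it to the
preceding step on that variable, which was unclipped.
\end{proof}

Since $F^* \leq \min\{mC, 1/(2\varrho^2)\}$, this settles the worst case
for the SVM without offset. At fixed tolerance and radius, and for
$C \geq 2$, unrestricted planning needs the same order of iterations as
the Newton step. By Lemma~\ref{lem:twin}(c), plain SMO also attains the
bound of Theorem~\ref{thm:perceptron} on our twin datasets, up to a
constant factor.

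These datasets are not hard for other methods. After $k$ steps the
accelerated projected gradient method has error at most
$2L\|\alpha^*\|^2/(k+1)^2$, where $L$ is the largest eigenvalue of
$K$~\cite{beck}. Here $L = 4H^2$ and $\|\alpha^*\|^2 = 2f^*/\lambda$. For
$C = 1/\lambda$ it therefore reaches any fixed relative accuracy with
$\Order(\ell\sqrt{C})$ kernel rows, where every planner needs
$\Omega(\ell C)$.

\subsection{Maximum Gain Selection}

So far we have used that the first index is selected by its gradient
alone. Policy (P4) does not do this, and in the interior of the box it
treats both directions of a variable alike. Its lower bound rests on a
different mechanism, an approximate conservation law.

We identify $\R^2$ with the complex plane and put $\zeta = e^{\im\pi/4}$.
For $\lambda < \frac12$ and $k \in \{0, 1, 3, 6\}$ we consider the unit
vectors
\[
 a_k = \big( \sqrt{1-\lambda} \, \zeta^k , \; \sqrt{\lambda} \, \zeta^{3k} \big) \in \R^4 .
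\]
The numbers $\pm\zeta^k$ are the vertices of a regular octagon. With
$c = (1-2\lambda)/\sqrt2$ the Gram matrix has the entries $A_{01} = c$,
$A_{03} = A_{36} = A_{16} = -c$, and $A_{06} = A_{13} = 0$. Its
eigenvalues are $2\lambda$ and $2(1-\lambda)$, so its condition number is
$\kappa = (1-\lambda)/\lambda$. The solution of $A\beta^* = \one$ is
positive:
\[
 \beta^*_0 = \beta^*_1 = \frac{1}{1-2c^2} , \qquad
 \beta^*_3 = \beta^*_6 = \frac{1+2c}{1-2c^2} .
\]

We describe a point $\beta$ by the complex numbers
\[
 p = (1-\lambda) \sum_k (\beta^*_k - \beta_k) \zeta^k , \qquad
 z = \lambda \sum_k (\beta^*_k - \beta_k) \zeta^{3k} .
\]
With the real inner product of the plane we have
\begin{align} \label{eq:pz}
 r_k = \langle p, \zeta^k \rangle + \langle z, \zeta^{3k} \rangle , \qquad
 F^* - F = \frac{|p|^2}{2(1-\lambda)} + \frac{|z|^2}{2\lambda} .
\end{align}
A step changes $p$ by $\kappa$ times as much as it changes $z$. We call
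variable $k$ \emph{greedy} if $|r_k|$ is maximal.

Let $s = 1 + \sqrt2 = \cot(\pi/8)$. For an integer $k$ we write
$p = (\xi + \im\chi)\zeta^k$ and define the real linear map
\[
 L_k(p) = (\xi + \im s^2 \chi) \, \zeta^{3k} .
\]
Note that $L_{k+4} = L_k$. The eight sectors $\xi \geq s|\chi|$ cover the
plane. On the common ray of the sectors $k$ and $k+1$ the maps $L_k$ and
$L_{k+1}$ agree, because $1 + \im s = (1 - \im s)\zeta^3$. Hence they
combine to a continuous map $L$. It is $6$-Lipschitz since $s^2 < 6$. We
also need the octagonal norm
\[
 \omega(p) = \max_{0 \leq j \leq 7} \langle p, \zeta^j \rangle
 = \max \Big\{ |\xi|, \; |\chi|, \; \frac{|\xi| + |\chi|}{\sqrt2} \Big\} .
\]
In each sector $|L(p)| \leq \sqrt{1+s^2} \, \xi \leq 3\omega(p)$. The
nearly conserved quantity is
\[
 w = z - L(p)/\kappa .
\]

\begin{lemma} \label{lem:move}
Let a change of variable $k$ lead from $(p, z)$ to $(p', z')$. Suppose
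that $k$ is greedy before the change and that some other variable is
greedy after it. Then
\[
 |w' - w| + \frac{14}{\kappa} \big( \omega(p') - \omega(p) \big)
 \leq \frac{147}{\kappa} \big( |z| + |z'| \big) .
\]
\end{lemma}
\begin{proof}
We use the coordinates $\xi, \chi$ belonging to $k$. The change leaves
$\chi$ fixed. Put $D = \max\{s|\chi| - |\xi|, 0\}$ and
$E = \max\{|\xi| - s|\chi|, 0\}$. At every point we have
\begin{align} \label{eq:octagon}
 |L(p) - L_k(p)| \leq 7D , \qquad
 s|\chi| - D \leq \omega(p) \leq s|\chi| - \tfrac12 D + E .
\end{align}
For the first inequality, change $\xi$ by $D$ to reach a point where
$L = L_k$. This changes $L$ by at most $6D$ and $L_k$ by $D$. The lower
bound on $\omega$ follows from $\omega(p) \geq |\xi|$. The upper bound is
an equality if $|\xi| \geq s|\chi|$. Otherwise it follows from convexity
in $|\xi|$, since $\omega = |\chi|$ at $\xi = 0$, $\omega = s|\chi|$ at
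$|\xi| = s|\chi|$, and $1 - 1/s > \frac12$.

The three other variables have values $|\langle p, \zeta^j \rangle|$ equal
to $|\chi|$ and $|\xi \pm \chi|/\sqrt2$. Moreover,
\[
 |\xi| - \frac{|\xi| + |\chi|}{\sqrt2}
 = \Big( 1 - \frac{1}{\sqrt2} \Big) \big( |\xi| - s|\chi| \big) ,
 \qquad 1 - \frac{1}{\sqrt2} > \frac27 .
\]
Since $k$ is greedy before the change, \eqref{eq:pz} shows that the left
side is at least $-2|z|$. Hence $D \leq 7|z|$. If $E' > 0$, then
$(|\xi'| + |\chi|)/\sqrt2$ is the largest of the three other values after
the change. Since another variable is greedy there, we get
$E' \leq 7|z'|$ in the same way. Now~\eqref{eq:octagon} yields
\[
 \omega(p') - \omega(p) \leq 7 \big( |z| + |z'| \big) - \tfrac12 D' .
\]
Finally, $z' - z = (L_k(p') - L_k(p))/\kappa$, and therefore
\[
 |w' - w| \leq 7(D + D')/\kappa \leq (49|z| + 7D')/\kappa .
\]
We add $14/\kappa$ times the previous inequality, and $D'$ cancels.
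\end{proof}

\begin{theorem} \label{thm:octagon}
For every $\kappa > 1$ there is a dataset with eight examples, whose
kernel matrix has condition number $8(\kappa + 1)$, with the following
property for all sufficiently large $C$. The optimum lies in the interior
of the box. Each of its neighborhoods contains a point $\alpha^{(0)}$ from
which every run of Algorithm~\ref{algo:general} with $N = 1$ and policies
(P1)--(P4) satisfies
\[
 f^* - f(\alpha^{(t)}) \geq \tfrac14 \big( f^* - f(\alpha^{(0)}) \big) > 0
 \qquad \text{for all } t \leq \kappa/1000 .
\]
The same holds for Gauss--Southwell coordinate descent with arbitrary step
sizes on an unconstrained quadratic in four variables with unit diagonal
and condition number $\kappa$.
\end{theorem}
\begin{proof}
We take the twin dataset of the four vectors with $\theta = \frac12$,
$H = 2$, and $C > \max_k \beta_k^*$. The eigenvalues of $K$ are
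$4H^2 = 16$ and those of $A$. We start at the symmetric point with $p = 0$
and $z = z_0 \neq 0$. Let $|z_0|$ be so small that the set
\[
 \Omega = \big\{ |z| \leq 2|z_0| , \; \omega(p) \leq \kappa|z_0| \big\} ,
\]
and all points reached from it by one Newton step, lie in the interior of
the box. At a non-optimal point of $\Omega$ every policy returns the twins
of a greedy variable $k$, by Lemma~\ref{lem:twin}(a) and~(c).

Now let only $\beta_k$ change. The other variables stay in the interior,
and so does the maximizer of $F$ on this line. Hence the Newton step on
$k$ remains feasible. By the same lemma, every policy returns the twins of
$k$ again for as long as $k$ is the only greedy variable. We combine the
iterations up to the first iterate where this fails into one \emph{move}.
It satisfies the assumptions of Lemma~\ref{lem:move}.

Suppose that the first $j \leq \kappa/1000$ moves start in $\Omega$. Let
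$(p_i, z_i)$ be their end points and $Z = \max_{0 \leq i \leq j} |z_i|$.
We sum the inequalities of Lemma~\ref{lem:move} and use $w_0 = z_0$ and
$|z_i - w_i| \leq 3\omega(p_i)/\kappa$. For all $i \leq j$ this gives
\[
 |z_i - z_0| + \frac{11}{\kappa} \, \omega(p_i)
 \leq \frac{294 \, i}{\kappa} \, Z \leq \frac{3}{10} Z .
\]
Thus $Z \leq \frac{10}{7}|z_0|$, and the right side is at most
$\frac37 |z_0|$. So move $j$ ends in $\Omega$ with
$|z_j| > \frac12 |z_0|$, and the induction continues.

Iterate $t \leq \kappa/1000$ lies on the line of some move $j \leq t$,
which may be unfinished. At the maximizer of $F$ on this line we have
$r_k = 0$, so another variable is greedy. The estimate therefore applies
with this maximizer as the end point. By~\eqref{eq:pz},
$F^* - F \geq |z_0|^2/(8\lambda)$ on the whole line, which is a quarter of
the initial value. The Gauss--Southwell rule selects a greedy variable by
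definition, so the same proof applies to $-F$ without the box.
\end{proof}

Newton steps reduce the error on this quadratic by a constant factor in
$\Order(\kappa)$ iterations~\cite{nutini}, so the order is again exact.
The obstacle is the greedy selection alone. With planned step sizes,
cyclic coordinate descent solves the same problem in four steps and
gradient descent in two.

\subsection{The Gaussian Kernel}

The examples in Theorems~\ref{thm:newton} and~\ref{thm:octagon} are
linearly independent. The following lemma shows that the iteration bounds
of these theorems also occur with the Gaussian kernel.

\begin{lemma}
Let $x_1, \dots, x_\ell$ be affinely independent. For all sufficiently
small $\gamma > 0$ there are points $x'_1, \dots, x'_\ell$ such that
$\alpha \mapsto \alpha/(2\gamma)$ maps the runs for the linear kernel on
the $x_i$ with parameter $C$ bijectively to the runs for the kernel
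$\exp(-\gamma\|x'_i - x'_j\|^2)$ with parameter $C/(2\gamma)$. Relative
errors and the gap $\psi$ are preserved.
\end{lemma}
\begin{proof}
Put $Q_{ij} = \|x_i - x_j\|^2$ and
$D_{ij} = -\ln(1 - \gamma Q_{ij})/\gamma$. As $\gamma \to 0$, the matrix
with entries $(D_{1i} + D_{1j} - D_{ij})/2$ for $i, j \geq 2$ tends to the
positive definite Gram matrix of the vectors $x_i - x_1$. For small
$\gamma$ it is thus the Gram matrix of some $x'_2, \dots, x'_\ell$. With
$x'_1 = 0$ these points have squared distances $D_{ij}$, so
$K'_{ij} = 1 - \gamma Q_{ij}$. If $\sum_i \alpha_i = 0$, then $K'\alpha$
and $2\gamma K\alpha$ differ by a multiple of $\one$. Hence the map
preserves all differences $G_i - G_j$, and it multiplies the objective and
all gains by $1/(2\gamma)$.
\end{proof}

\section{Conclusion}

Planning ahead can save iterations on particular datasets, as the
experiments in~\cite{pa} demonstrate. We have shown that it cannot remove
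the linear dependence on $C$, on the inverse squared margin, or on the
condition number. The reason is not a short horizon or a poor prediction
of the next working set, since our planner knows everything. The reason is
that greedy selection withholds the working sets which a long step needs
in order to pay off.

Some cases lie outside our results. For the maximum gain policy we treat
only $N = 1$ and a starting point in the interior of the box. With offset,
the store holds the selected pairs, and we do not allow new pairs to be
formed from their members. Shrinking alters the selection and may remove
the guards of Theorem~\ref{thm:perceptron}. Within the scheme of
Algorithm~\ref{algo:general} and with the policies (P1)--(P3), however,
the answer is complete. An accelerated SVM solver has to change the way in
which working sets are selected, or it has to move along directions which
combine more working sets than it stores.

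\end{document}
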